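# A Short Proof of the Uniform Consistency of Modified Kernel Estimators in Nonparametric Multivariate VARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper gives a short, self-contained proof of a theorem of Cron on stationary nonparametric VARCH(q,m)-models. Modified kernel estimators of the conditional variances and covariances converge in probability, uniformly on that part of the truncation ball where the density of the lagged values is at least $\delta>0$. The moment, spectral radius and kernel conditions are Cron's, and his whole range of bandwidths $MT^{-\mu}$, $0<\mu<1/(2qm)$, is covered. The density to which the theorem refers is assumed to exist and to be continuous; examples show that this cannot be omitted. Under Cron's additional smoothness conditions the method also yields his rate of convergence.

JEL Classification Numbers: C14, C22.
Keywords: VARCH-model, kernel estimation, martingale differences, empirical characteristic function.

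# Chapter 1. Introduction

Cron (1995b) extended a uniform consistency theorem for modified kernel estimators from parametric ARCH-models (Cron (1995a)) to nonparametric multivariate models. His argument rests on exponential $\nu$-stability, which has to be established for the solution, for products of its components, and finally for the truncated products that enter the estimator. The purpose of this paper is to prove the theorem without this apparatus.

Put $d:=qm$, collect the lagged values of $m$ series in
$$x(t):=(\eta_1(t-1),\dots,\eta_1(t-q),\eta_2(t-1),\dots,\eta_m(t-q))',$$
and write $\hat x:=(x_1^2,\dots,x_d^2)'$ for $x\in\mathbb R^d$. The model is
$$\eta_i(t)=\epsilon_i(t)\,\sigma_i(x(t)),\qquad \sigma_i(x):=h_i^{1/2}(\hat x),\qquad i=1,\dots,m,\quad t\in\mathbb Z, \tag{1.1}$$
with i.i.d. innovation vectors $\epsilon(t)$. Its conditional variances and covariances are represented by
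$$m_{i,j}(x):=E\{\epsilon_i(t)\epsilon_j(t)\}\,\sigma_i(x)\sigma_j(x).$$
Let $K$ be a kernel, $\gamma=\gamma_T$ a bandwidth and $K_\gamma(z):=\gamma^{-d}K(z/\gamma)$. With the Euclidean norm and a constant $C>0$, let $\phi(u):=\min\{1,C/\|u\|\}$. The estimator is $\hat m_{i,j,T}:=\hat g_{i,j,T}/\hat f_T$, where $0/0:=0$ and
$$\hat g_{i,j,T}(x):=\frac1T\sum_{t=1}^T\phi(\hat x(t))\,\eta_i(t)\eta_j(t)\,K_\gamma(x-x(t)),\qquad \hat f_T(x):=\frac1T\sum_{t=1}^TK_\gamma(x-x(t)). \tag{1.2}$$

The saving comes from never determining the limit of $\hat g_{i,j,T}$. The difference $\hat g_{i,j,T}-m_{i,j}\hat f_T$ consists of a sum of orthogonal terms and a remainder which is controlled by $\hat f_T$ on every sample path. Neither part requires an estimate of serial dependence. Such an estimate is needed only to keep $\hat f_T$ away from zero, and there a single covariance bound for $e^{\mathrm iw'x(t)}$ suffices. That bound is a by-product of constructing the solution.

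The following steps of Cron (1995b) therefore disappear, together with the results they import from Cron (1995a) and Bierens (1983):

- the $\nu$-stability of the products $\eta_i(t)\eta_j(t)$ (Lemma 2 there);
- the bias calculation for the numerator (Lemma 4);
- the Lipschitz continuity of $\phi\,h_i^{1/2}h_j^{1/2}$ (proof of Lemma 6);
- the approximation of the estimator by $\tau(T)$-dependent sums and the choice of $\tau(T)$ (Lemmata 5 and 6).

The individual tools are known; what is offered here is their combination. Fourier inversion of the kernel goes back to Parzen (1962) and was applied to dependent data by Bierens (1983), whom Cron follows, and by Andrews (1995). Backward iteration of random maps is used by Cron and treated in general by Diaconis and Freedman (1999), Wu and Shao (2004) and, with componentwise contraction, Debaly and Truquet (2019). The signed squares in Lemma 1 are borrowed from Cron's assumption for asymmetric models. Bounding a covariance through an independent approximation is customary in the theory of weak dependence (Doukhan and Louhichi (1999)).

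Separating a martingale term from the error of a kernel regression is also standard. Wang and Chan (2014), for instance, bound that term by covering, truncation and an exponential inequality, and treat the denominator by splitting a Harris recurrent chain. They obtain sharper rates under other assumptions, as do Li, Lu and Linton (2012) and Yuan and Spindler (2022) for near epoch dependent data. Here variance calculations are enough.

Chapter 2 treats the model and Chapter 3 the estimator. The complete proof of the main result, Theorem 1, consists of Lemmata 1 and 2 and Section 3.2. Chapter 4 covers asymmetric models. Throughout, $c$ denotes finite constants which may change from line to line and do not depend on $n$, $t$, $T$ or the arguments $x,z,w$.

# Chapter 2. The nonparametric VARCH(q,m)-model

## 2.1 Basic assumptions

The following conditions are in force. They are numbered as in Cron (1995b).

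**(A.1)** *The vectors $\epsilon(t)$, $t\in\mathbb Z$, are i.i.d. Their components have mean zero, variance one and finite fourth moments.*

**(A.3)** *Each $h_i:\mathbb R^d_+\to[0,\infty)$ is continuously differentiable, with $|\partial h_i/\partial u_k|\le\alpha(i,k)<\infty$.*

**(A.4)** *Let $A$ be the $d\times d$ matrix whose row $(i-1)q+1$ is $(\alpha(i,1),\dots,\alpha(i,d))$ for $i=1,\dots,m$, and in which every other row $k$ is the $(k-1)$-th unit vector. Its spectral radius satisfies $\rho(A)<1$.*

Cron's theorem is formulated in terms of a density $f$ of $x(t)$, which in his paper is twice continuously differentiable. His remaining assumption, (A.2), asks for a bounded, twice continuously differentiable density of each $\epsilon_i(t)$ and serves only to produce $f$. Marginal densities are not enough for this, however. Under (A.1)–(A.4) alone $f$ need not exist, and if it is discontinuous the conclusion can fail (Examples 2 and 3).

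We therefore state explicitly that $f$ is continuous, which covers every case in which Cron's $f$ exists, and we do not need (A.2). Lemma 3 gives a sufficient condition in terms of the model.

## 2.2 Solution theory

**Lemma 1**
*System (1.1) has an a.s. unique strictly stationary solution. It is square-integrable, and $x(t)$ is a function of $\epsilon(t-1),\epsilon(t-2),\dots$. Moreover, there are $r\in(0,1)$ and functions $x^{(n)}(t)$ of $\epsilon(t-1),\dots,\epsilon(t-n)$, with $x^{(0)}(t)=0$, such that*
$$E\|x(t)-x^{(n)}(t)\|^2\le c\,r^{2n},\qquad n\ge0. \tag{2.1}$$

**Proof:**
Write (1.1) as $x(t+1)=G_t(x(t))$, where $G_t(u)$ has $\epsilon_i(t)\sigma_i(u)$ in position $(i-1)q+1$ and $u_{k-1}$ in every other position $k$. Let $s(y):=y|y|$, and let $D(u,v)$ be the vector with components $D_k=|s(u_k)-s(v_k)|$. Considering equal and opposite signs separately gives
$$|u_k^2-v_k^2|\le D_k,\qquad (u_k-v_k)^2\le2D_k. \tag{2.2}$$
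Since $s(\epsilon_i(t)\sigma_i(u))=s(\epsilon_i(t))h_i(\hat u)$, the first inequality and (A.3) yield, componentwise,
$$D(G_t(u),G_t(v))\le A_t\,D(u,v). \tag{2.3}$$
Here $A_t$ is $A$ with row $(i-1)q+1$ multiplied by $\epsilon_i^2(t)$ for each $i$. These matrices are nonnegative and independent, with mean $A$.

Put $x^{(n)}(t):=G_{t-1}\circ\dots\circ G_{t-n}(0)$ and choose $r$ with $\rho(A)<r^2<1$. By (2.3) and independence,
$$E\,D(x^{(n+1)}(t),x^{(n)}(t))\le A^n\,E\,D(G_0(0),0)=O(r^{2n}).$$
These bounds are summable. Hence $x^{(n)}(t)$ converges a.s. to some $x(t)$ with $E\,D(x(t),x^{(n)}(t))=O(r^{2n})$. By (2.2) this is (2.1), and $n=0$ gives square-integrability. The limit is a fixed function of $\epsilon(t-1),\epsilon(t-2),\dots$, hence strictly stationary. It solves (1.1) because $G_t$ is continuous.

For any strictly stationary solution $\tilde x$ we have $D(\tilde x(t),x^{(n)}(t))\le A_{t-1}\cdots A_{t-n}D(\tilde x(t-n),0)$. The matrix product has mean $A^n\to0$, and the law of the last factor does not depend on $n$. So the bound tends to zero in probability, and $\tilde x(t)=x(t)$ a.s. ■

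From now on $x(t)$ denotes this solution.

**Lemma 2**
*For $w\in\mathbb R^d$ let $\xi_w(t):=e^{\mathrm iw'x(t)}-Ee^{\mathrm iw'x(t)}$. For each fixed $a\in(0,\frac12]$,*
$$E\Big|\frac1T\sum_{t=1}^T\xi_w(t)\Big|\le c\,\|w\|^a\,T^{-1/2}.$$

**Proof:**
The vector $x^{(n)}(n)$ is independent of $\xi_w(0)$, which is centred and bounded by 2. Using $|e^{\mathrm iy}-1|\le2|y|^{2a}$, Jensen's inequality and (2.1), we get for $n\ge0$
$$\big|E\,\xi_w(n)\overline{\xi_w(0)}\big|=\Big|E\big(e^{\mathrm iw'x(n)}-e^{\mathrm iw'x^{(n)}(n)}\big)\overline{\xi_w(0)}\Big|\le c\,\|w\|^{2a}r^{2an}.$$
Summing these covariances shows that the average has second absolute moment at most $c\|w\|^{2a}/T$. ■

The next lemma serves only to check the hypothesis on $f$. It is not used in Chapter 3.

**Lemma 3**
*Suppose that $\inf h_i>0$ for all $i$ and that $\epsilon(t)$ has a locally Lipschitz joint density $p$. Then $x(t)$ has a locally Lipschitz density.*

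**Proof:**
Given $x(t-q)=z$, the vectors $\eta(t-q),\dots,\eta(t-1)$ have at $u=(u^1,\dots,u^q)$ the joint density
$$f(u\mid z)=\prod_{l=1}^q\frac{p\big(u^l_1/\sigma_1(z^l),\dots,u^l_m/\sigma_m(z^l)\big)}{\sigma_1(z^l)\cdots\sigma_m(z^l)},$$
where $z^l$ is the lag vector formed from $z$ and $u^1,\dots,u^{l-1}$. Let $u$ range over a ball. By (A.3) and $\inf h_i>0$, the functions $1/\sigma_i(z^l)$ and their $u$-derivatives are bounded uniformly in $z$. Hence $f(\cdot\mid z)$ is bounded and Lipschitz on the ball, uniformly in $z$. The density $Ef(\cdot\mid x(t-q))$ inherits both properties. ■

## 2.3 Examples

**Example 1:**
Under Cron's (A.2), the condition on $p$ in Lemma 3 holds if $m=1$ or if the components of $\epsilon(t)$ are independent. It also holds for normal innovations with any nonsingular correlation matrix. In the linear ARCH case, $\inf h_i>0$ means that the intercepts are positive.

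In the next two examples $m=2$, $q=1$, $h_1=h_2\equiv1$, and both innovations are standard normal. Thus $x(t)=\epsilon(t-1)$, and all of Cron's assumptions (A.1)–(A.4) hold.

**Example 2:**
If $\epsilon_1(t)=\epsilon_2(t)$, then $x(t)$ lies on a line and has no density.

**Example 3:**
Let $N$ be the cusp $\{u:1<u_1<2,\ |u_2-1|<e^{-1/(u_1-1)}\}$, and let $\varphi$ be the standard normal density. The density
$$f(u)=\varphi(u_1)\varphi(u_2)\big\{1-\operatorname{sgn}(u_1u_2)\,1_{(|u_1|,|u_2|)\notin N}\big\}$$
has standard normal marginals and is bounded away from zero on $N$. For $\gamma=MT^{-\mu}$, the ball of radius $2\gamma$ about $(1,1)$ has probability $O(e^{-1/(2\gamma)})=o(1/T)$. Let $K$ vanish outside the unit ball. With probability tending to one, the estimator is then $0/0$ at all points of $N$ within distance $\gamma$ of $(1,1)$, whereas $m_{1,1}\equiv1$. These points form a set of positive measure, so no choice of version of $f$ restores uniform consistency.

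# Chapter 3. Consistency results

## 3.1 Assumptions on the kernel

The conditions on $K$ are those of Cron (1995b).

**(K.1)** *$K$ is a bounded, continuous probability density on $\mathbb R^d$ with $K(-u)=K(u)$.*

**(K.2)** *$\|u\|^dK(u)\to0$ as $\|u\|\to\infty$.*

**(K.3)** *The transform $\beta(v):=\int e^{\mathrm iv'u}K(u)\,du$ satisfies $\int(1+\|v\|)|\beta(v)|\,dv<\infty$.*

We record two consequences. By (K.2), for fixed $b>0$ and $\gamma\to0$,
$$\theta_T(b):=\sup_{\|z\|>b}K_\gamma(z)\le b^{-d}\sup_{\|u\|>b/\gamma}\|u\|^dK(u)\to0. \tag{3.1}$$
Next, the inversion formula $K(u)=(2\pi)^{-d}\int e^{-\mathrm iv'u}\beta(v)\,dv$ and Fubini's theorem give, for every finite signed measure $Q$,
$$\sup_x\Big|\int K_\gamma(x-z)\,Q(dz)\Big|\le\gamma^{-d}\int|\beta(v)|\,\Big|\int e^{\mathrm iv'z/\gamma}\,Q(dz)\Big|\,dv. \tag{3.2}$$

## 3.2 Uniform Consistency

Fix $i,j$ and put
$$\kappa:=E\{\epsilon_i(t)\epsilon_j(t)\},\qquad\psi(x):=\phi(\hat x)\sigma_i(x)\sigma_j(x),\qquad U(t):=(\epsilon_i(t)\epsilon_j(t)-\kappa)\,\psi(x(t)).$$
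Then $|\kappa|\le1$ and $\phi(\hat x(t))\eta_i(t)\eta_j(t)=U(t)+\kappa\psi(x(t))$. The function $\psi$ is continuous, and it is bounded because $h_i(u)\le c(1+\|u\|)$ by (A.3).

If $\|x\|\le\sqrt C$, then $\|\hat x\|\le\|x\|^2\le C$, so that $m_{i,j}(x)=\kappa\psi(x)$. For such $x$,
$$\hat g_{i,j,T}(x)-m_{i,j}(x)\hat f_T(x)=V_T(x)+\kappa B_T(x), \tag{3.3}$$
where
$$V_T(x):=\frac1T\sum_{t=1}^TU(t)K_\gamma(x-x(t)),\qquad B_T(x):=\frac1T\sum_{t=1}^T\{\psi(x(t))-\psi(x)\}K_\gamma(x-x(t)).$$

**Lemma 4**
*For each fixed $a\in(0,\frac12]$,*
$$\text{(i)}\quad E\sup_{x\in\mathbb R^d}|V_T(x)|\le\frac{c}{\gamma^{d}\sqrt T},\qquad\qquad\text{(ii)}\quad E\sup_{x\in\mathbb R^d}|\hat f_T(x)-E\hat f_T(x)|\le\frac{c}{\gamma^{d+a}\sqrt T}.$$

**Proof:**
(i) By (A.1), $\epsilon_i(t)\epsilon_j(t)-\kappa$ is centred, square-integrable and independent of the earlier innovations, which determine $x(t)$. Hence the variables $U(t)e^{\mathrm iw'x(t)}$ are orthogonal, and for every $w$
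$$E\Big|\frac1T\sum_{t=1}^TU(t)e^{\mathrm iw'x(t)}\Big|^2=\frac{EU^2(0)}{T}.$$
Apply (3.2) to the measure with masses $U(t)/T$ at the points $x(t)$, and take expectations.

(ii) Apply (3.2) to the empirical distribution of $x(1),\dots,x(T)$ minus the law of $x(0)$. By Lemma 2 the right-hand side has expectation at most $c\gamma^{-d-a}T^{-1/2}\int\|v\|^a|\beta(v)|\,dv$. The integral is finite by (K.3). ■

**Theorem 1 (Uniform Consistency)**
*Assume (A.1), (A.3), (A.4) and (K.1)–(K.3), and let $f$ be a continuous density of $x(t)$. Let $\gamma_T=MT^{-\mu}$ with $M>0$ and $0<\mu<1/(2qm)$. For $\delta>0$ and $C>0$ put $S:=\{x:f(x)\ge\delta,\ \|x\|\le\sqrt C\}$. Then, for all $i,j=1,\dots,m$,*
$$\operatorname*{plim}_{T\to\infty}\ \sup_{x\in S}|\hat m_{i,j,T}(x)-m_{i,j}(x)|=0.$$

**Proof:**
We may suppose that the compact set $S$ is not empty. By continuity, $f\ge3\delta/4$ within some distance $b_0>0$ of $S$. Therefore
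$$\inf_{x\in S}E\hat f_T(x)=\inf_{x\in S}\int K(u)f(x-\gamma u)\,du\ge\frac{3\delta}4\int_{\|u\|\le b_0/\gamma}K(u)\,du\to\frac{3\delta}4.$$
Choose $a\in(0,\frac12]$ with $\mu(d+a)<\frac12$. The bound in Lemma 4(ii) then tends to zero, so
$$P\Big(\inf_{x\in S}\hat f_T(x)\ge\delta/2\Big)\to1. \tag{3.4}$$

For $b>0$ let $\omega(b):=\sup\{|\psi(x-z)-\psi(x)|:x\in S,\ \|z\|\le b\}$. Separating the terms with $\|x-x(t)\|\le b$ from the others gives
$$|B_T(x)|\le\omega(b)\hat f_T(x)+c\,\theta_T(b),\qquad x\in S.$$
On the event in (3.4), division of (3.3) by $\hat f_T(x)$ thus yields
$$\sup_{x\in S}|\hat m_{i,j,T}(x)-m_{i,j}(x)|\le\omega(b)+\frac2\delta\Big\{\sup_x|V_T(x)|+c\,\theta_T(b)\Big\}.$$
For fixed $b$, the term in braces tends to zero in probability by Lemma 4(i) and (3.1). Since $\psi$ is continuous and $S$ is compact, $\omega(b)\to0$ as $b\to0$. ■

## 3.3 The Rate of Convergence

Cron's rate follows from the same decomposition once $B_T$ is estimated more closely. We add his further conditions. The positivity in (A.5), which was not needed so far, belongs to his definition of the model.

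**(A.5)** *The functions $h_i$ are positive and twice continuously differentiable.*

**(K.4)** *$\int\|u\|^2K(u)\,du<\infty$.*

**(K.5)** *$\|u\|^{d+2}K(u)\to0$ as $\|u\|\to\infty$.*

**Theorem 2**
*In the setting of Theorem 1, assume also (A.5), (K.4), (K.5) and that $f$ is locally Lipschitz. For $0<\varepsilon<\sqrt C$ put $S_\varepsilon:=\{x\in S:\|x\|\le\sqrt C-\varepsilon\}$. Then*
$$\sup_{x\in S_\varepsilon}|\hat m_{i,j,T}(x)-m_{i,j}(x)|=O_p\big(\gamma_T^2+\gamma_T^{-qm}T^{-1/2}\big).$$
*In particular, $\zeta_T$ times this supremum tends to zero in probability whenever $\zeta_T=o(\min\{\gamma_T^{-2},\gamma_T^{qm}\sqrt T\})$.*

**Proof:**
By (3.3), (3.4) and Lemma 4(i), it suffices to prove the bound for $\sup_{S_\varepsilon}|B_T|$. Assume $\gamma\le1$. As in (3.1), condition (K.5) gives $\theta_T(b)=O(\gamma^2)$ for each $b>0$. Take $b:=\min\{\varepsilon,1\}$.

On the ball of radius $\sqrt C$, the function $\psi$ coincides with $\sigma_i\sigma_j$, which is twice continuously differentiable. For $|y|\le1$ we have $|y-\sin y|\le y^2\le3(1-\cos y)$. Taylor's formula and the boundedness of $\psi$ therefore give, for $x\in S_\varepsilon$ and all $z$,
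$$\Big|\psi(x-z)-\psi(x)+\sum_{k=1}^d\partial_k\psi(x)\sin z_k\Big|\le c\sum_{k=1}^d(1-\cos z_k)+c\,1_{\|z\|>b}.$$
Put $z=x-x(t)$, multiply by $K_\gamma(z)$ and average over $t$. The trigonometric sums that arise are, up to sign, the imaginary and real parts of
$$W_k(x):=\frac1T\sum_{t=1}^T\big(e^{\mathrm i(x_k-x_k(t))}-1\big)K_\gamma(x-x(t)).$$
Hence $|B_T(x)|\le c\sum_k|W_k(x)|+c\gamma^2$ on $S_\varepsilon$.

Consider first the mean $EW_k(x)=\int(e^{\mathrm iz_k}-1)f(x-z)K_\gamma(z)\,dz$. The region $\|z\|>b$ contributes at most $2\theta_T(b)$. For $\|z\|\le b$, uniformly in $x\in S_\varepsilon$,
$$(e^{\mathrm iz_k}-1)f(x-z)=\mathrm iz_kf(x)+O(\|z\|^2).$$
The linear term integrates to zero by the symmetry of $K$. By (K.4), then, $\sup_{S_\varepsilon}|EW_k|=O(\gamma^2)$.

For the deviation from the mean, observe that $W_k$ is $\hat f_T$ with $K(u)$ replaced by $(e^{\mathrm i\gamma u_k}-1)K(u)$. This function has the transform $\lambda(v)=\beta(v+\gamma e_k)-\beta(v)$, where $e_k$ is the $k$-th unit vector. Inequality (3.2) applies with $\lambda$ in place of $\beta$, and Lemma 2 gives
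$$E\sup_x|W_k(x)-EW_k(x)|\le c\,\gamma^{-d-a}T^{-1/2}\int\|v\|^a|\lambda(v)|\,dv. \tag{3.5}$$
Now $|\lambda|\le\gamma\int|u_k|K(u)\,du\le c\gamma$ by (K.4), and $\int\|v\||\lambda(v)|\,dv\le c$ by (K.3). Take $a=1/(d+2)$ and split the integral at $\|v\|=R:=\gamma^{-1/(d+1)}$:
$$\int\|v\|^a|\lambda(v)|\,dv\le c\gamma R^{d+a}+cR^{a-1}=2c\,\gamma^a.$$
Thus (3.5) is $O(\gamma^{-d}T^{-1/2})$, as required. ■

# Chapter 4. Asymmetric Models

Because Lemma 1 works with signed squares, Cron's asymmetric model needs no separate construction. In that model $\sigma_i(x):=h_i^{1/2}(x)$ with $h_i:\mathbb R^d\to[0,\infty)$, and the weight $\phi(\hat x)$ in (1.2) is replaced by $\phi^*(x):=\min\{1,C^2/\|x\|^2\}$. Of his assumption (A.3\*) only the following part is required.

**(A.3\*)** *There are constants $\alpha(i,k)\ge0$ such that, with $s(y)=y|y|$,*
$$|h_i(u)-h_i(v)|\le\sum_{k=1}^d\alpha(i,k)\,|s(u_k)-s(v_k)|\qquad\text{for all }u,v\in\mathbb R^d,\ i=1,\dots,m.$$

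This gives (2.3) and the continuity of $G_t$ directly, so Lemmata 1 and 2 hold. It also gives $h_i(x)\le c(1+\|x\|^2)$. Hence $\psi:=\phi^*\sigma_i\sigma_j$ is bounded and continuous, and $m_{i,j}=\kappa\psi$ on $\{\|x\|\le C\}$. Section 3.2 uses no other property of the $h_i$.

Theorem 1 therefore holds for the asymmetric model, with (A.3\*) in place of (A.3) and with $S=\{x:f(x)\ge\delta,\ \|x\|\le C\}$. The radius $C$ is dictated by the weight: outside this ball, at points where $f>0$, the same proof shows that the estimator converges to $\phi^*m_{i,j}$.
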